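\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sp}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\Leb}{\mathrm{Leb}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\pf}[1]{\medskip\noindent{\em Proof of #1}.}
\newcommand{\rem}[1]{\medskip\noindent\textbf{Remark #1}.}
\newcommand{\fin}{\hfill$\square$\medskip}
\begin{document}

\begin{center}
{\large\sc On the asymptotic normality of frequency polygons when the bin width is chosen from the data}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
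\end{center}

\begin{abstract}
The frequency polygon of a strongly mixing random field is asymptotically normal when its bin width $b_n$ is deterministic. We determine what remains true when the width is chosen from the data. A random width equivalent to $b_n$ can destroy the central limit theorem at every point except the origin. Yet no such choice can move the law of the normalized estimator by more than $\varepsilon$ outside $O(\varepsilon^{-2}\log(1/b_n))$ bins, and this order is attained. As a consequence, the theorem holds almost everywhere for all such choices if and only if $\sum b_n\log(1/b_n)<\infty$. Under stronger assumptions we show that cross-validation preserves the theorem at every point, and that the unnormalized polygon then converges to a mixture of normal laws.

\medskip\noindent
{\em AMS Subject Classifications}: 62G07, 62G20, 60G60, 60G70.\\
{\em Key words and phrases:} Frequency polygon, random bin width, central limit theorem, random fields, mixing, cross-validation.
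\end{abstract}

\section{Introduction and notations}
The frequency polygon interpolates a histogram linearly between the centres of its bins. Scott \cite{Scott} showed that it converges as fast as a kernel estimator of order two. For strongly mixing random fields, its asymptotic normality was proved by Carbon, Francq and Tran \cite{CFT}, and then by El Machkouri \cite{EM} for arbitrary regions and under minimal conditions on the bin width. In these theorems the width is deterministic. In practice it is chosen from the data, by a formula, by cross-validation or by eye. Does the central limit theorem survive this choice?

For kernel estimators of an independent sample, a random bandwidth which is equivalent to a deterministic one gives the same limit (Krieger and Pickands \cite{KP}, Abramson \cite{Ab}). A correction is needed when bandwidths of different sizes are tried (Armstrong and Koles\'ar \cite{AK}). The normalization in \cite{EM} suggests that polygons behave differently. It depends on the position of $x$ in its bin, and this position runs through a whole period when the width $b$ changes by a relative amount of order $b$. A rule which is very close to $b_n$ can therefore still decide where the edges fall. The sensitivity of polygons to their edges has been studied numerically (Simonoff \cite{Sim}), but we know of no result on its effect on the limit law.

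Our main result (Theorem \ref{size}) gives the exact order of the largest set of points at which a rule can spoil the normal approximation. Theorem \ref{series} deduces a necessary and sufficient condition for the central limit theorem to hold almost everywhere for all rules. Theorem \ref{cv} treats the cross-validation rule of Rudemo \cite{Rud}. Limit laws for cross-validated bandwidths are known for kernels (Hall and Marron \cite{HM}, Scott and Terrell \cite{ST}). See also Arlot and Lerasle \cite{AL} for oracle inequalities covering histograms, and Maillard \cite{Mai} for the local behaviour of the criterion for trigonometric series. To our knowledge, the three theorems are new even for independent observations.

Our proofs use Lindeberg's method as in Dedecker \cite{Ded} and \cite{EM}, with an independent sample as the term of comparison. The random signs in Lemma \ref{swap} come from Rio \cite{Rio}, and the smoothed maximum from Chatterjee \cite{Cha} and Chernozhukov et al. \cite{CCK}. The idea that the bias of a selection is limited by the information it uses appears in Russo and Zou \cite{RZ}. Lemma \ref{local} is a relative of the limit theorems for tail empirical processes (Rootz\'en \cite{Roo}). Lemma \ref{gauss} uses Stein's method in the manner of Bolthausen \cite{Bol} and R\"ollin \cite{Rol}; for independent data, Imai and Koike \cite{IK} give general approximations of this kind.

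Let $(X_i)_{i\in\Z^d}$ be a stationary real random field with marginal density $f$, and let $\Sp=\{f>0\}$. The field is observed on finite sets $\Lambda_n$ of any shape, with $N=|\Lambda_n|\to\infty$. We equip $\Z^d$ with the maximum norm, write $\F_A=\sigma(X_i\,;\,i\in A)$ and put
$$
\alpha_{k,\infty}(p)=\sup|\P(E\cap E')-\P(E)\P(E')|,
$$
where $E\in\F_A$, $E'\in\F_{A'}$, $|A|\le k$ and $\mathrm{dist}(A,A')\ge p$. The frequency polygon with bins $[kb,(k+1)b)$, $k\in\Z$, is
$$
f_{n,b}(x)=\frac1{Nb}\sum_{i\in\Lambda_n}K\Big(\frac xb,\frac{X_i}b\Big),\qquad K(s,t)=\big(1-|s-\lfloor t\rfloor-\tfrac12|\big)_+.
$$
Let $\langle s\rangle$ be the representative of $s$ modulo $1$ in $[-\frac12,\frac12)$ and let $v(s)=\frac12+2\langle s\rangle^2$. For $x\in\Sp$, the statistic of \cite{EM} is
$$
T_n(x,b)=\sqrt{Nb}\;\frac{f_{n,b}(x)-\E f_{n,b}(x)}{\sqrt{v(x/b)f(x)}}.
$$
A {\em selector} is any sequence $(\hat b_n)$ of positive random variables defined on the same space as the field. We substitute $\hat b_n$ for $b$ after computing the expectation and set
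$$
\Delta_n(x)=\sup_{z\in\R}\big|\P(T_n(x,\hat b_n)\le z)-\Phi(z)\big|,
$$
where $\Phi$ is the standard normal distribution function. Given deterministic widths $b_n$, the selector is {\em consistent} if $\hat b_n/b_n\to1$ in probability. It has {\em precision} $r_n$ if $\P(|b_n/\hat b_n-1|\le r_n)\to1$. Section 2 contains the statements and Section 3 the proofs.

\section{Main results}
The following conditions will be used.
\begin{itemize}
\item[\textbf{(A1)}] The density $f$ is continuous.
\item[\textbf{(A2)}] $b_n\to0$ and $Nb_n\to\infty$.
\item[\textbf{(A3)}] For $j\neq0$, $(X_0,X_j)$ has a density $f_{0,j}$, and $\sup_{j\ne0}f_{0,j}$ is locally bounded.
\item[\textbf{(A4)}] $p^{2d}\log(p)\,\alpha_{1,\infty}(p)\to0$ as $p\to\infty$.
\end{itemize}
\textbf{Remark 1}. The condition $\sum p^{2d-1}\alpha_{1,\infty}(p)<\infty$ of \cite{EM} implies \textbf{(A4)} whenever $p^{2d}\alpha_{1,\infty}(p)$ is nonincreasing. Any polynomial rate of order larger than $2d$, as in \cite{CFT}, also implies it.

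\medskip
We begin with cases where the choice is harmless. The second one shows that every consistent selector can be repaired by a small randomization.

\begin{Prop}\label{safe}
Assume \textbf{\emph{(A1)--(A4)}}. Let $(\hat b_n)$ be consistent and let $x\in\Sp$.
\begin{itemize}
\item[$i)$] If $x=0$, or if $\hat b_n/b_n-1=o_\P(b_n)$, then $\Delta_n(x)\to0$.
\item[$ii)$] Let $1/\tilde b_n=1/\hat b_n+a_nU$, where $a_n\to\infty$, $a_nb_n\to0$ and $U$ is uniform on $[0,1]$ and independent of the field and the selector. Then $T_n(x,\tilde b_n)$ converges in law to $\mathcal N(0,1)$.
\end{itemize}
\end{Prop}

Beyond the precision $b_n$ the picture changes. In the next two theorems,
$$
r_n\le\tfrac12,\qquad r_n/b_n\to\infty\qquad\textrm{and}\qquad L_n=\log(r_n/b_n).
$$

\begin{Th}\label{size}
Assume \textbf{\emph{(A1)--(A4)}}. Let $I\subset\Sp$ be a compact interval of positive length, let $0<\varepsilon\le1/13$ and put $\mathcal E_n=\{x\in I\,;\,\Delta_n(x)>\varepsilon\}$.
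\begin{itemize}
\item[$i)$] For every selector of precision $r_n$ and all large $n$, the set $\mathcal E_n$ is covered by at most $32\,\varepsilon^{-2}L_n$ intervals of length $12\,b_n$. In particular
$$\Leb(\mathcal E_n)\le384\,\varepsilon^{-2}\,b_nL_n.$$
\item[$ii)$] There is a consistent selector of precision $r_n$, which is a function of the observations, such that for all large $n$
$$\Leb(\mathcal E_n)\ge c_0\,\varepsilon^{-2}\,b_nL_n,$$
where $c_0>0$ is an absolute constant.
\end{itemize}
\end{Th}

\begin{Th}\label{series}
Assume \textbf{\emph{(A1)--(A4)}}.
\begin{itemize}
\item[$i)$] If $\sum b_nL_n<\infty$, then every selector of precision $r_n$ satisfies $\Delta_n(x)\to0$ for almost every $x\in\Sp$.
\item[$ii)$] If $\sum b_nL_n=\infty$, then some consistent selector of precision $r_n$, which is a function of the observations, satisfies $\limsup\Delta_n(x)\ge1/13$ for almost every $x\in\Sp$. If $\sum b_n=\infty$, this can be achieved for every $x\in\Sp\setminus\{0\}$.
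\end{itemize}
\end{Th}
\textbf{Remark 2}. The negative statements hold for every field satisfying the assumptions. The choice $r_n=1/2$ covers all consistent selectors and gives the series $\sum b_n\log(1/b_n)$. For instance, take $\Lambda_n=\{1,\dots,n\}^d$ and $b_n\asymp N^{-1/5}$. If $d\ge6$, all consistent selectors obey the central limit theorem almost everywhere in $\Sp$. If $d\le5$, one of them violates it everywhere in $\Sp\setminus\{0\}$.

\medskip
We now consider the cross-validation criterion
$$
\CV(b)=\int f_{n,b}^2-\frac2{N(N-1)b}\sum_{i\ne j}K\Big(\frac{X_i}b,\frac{X_j}b\Big).
$$
With $w(y)=(1+y^2)^{-1}$, we need the following stronger conditions.
\begin{itemize}
\item[\textbf{(C1)}] $f$ is $C^3$, each $f_{0,j}$ ($j\neq0$) exists and is $C^1$, and for some constant $C$, $|f^{(l)}|\le Cw$ for $0\le l\le3$ and $f_{0,j}+|\nabla f_{0,j}|\le C\,w\otimes w$.
\item[\textbf{(C2)}] $\alpha_{2,\infty}(p)=O(p^{-\theta})$ for every $\theta>0$.
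\end{itemize}
Define positive constants $c_f$ and $\sigma$ by
$$
c_f^2=\frac{480}{49\int f''^2},\qquad\sigma^2=\frac{233}{1080}\int f^2+\frac8{147}\,\frac{\int ff''^2}{\int f''^2}.
$$

\begin{Th}\label{cv}
Assume \textbf{\emph{(C1)}} and \textbf{\emph{(C2)}}, and let $b_n=(c_f^2/N)^{1/5}$ be Scott's optimal width. Let $\hat b_n$ minimize $\CV$ on $[1/N,1]$ up to an error $1/N$. For every $x\in\Sp\setminus\{0\}$,
$$
\left(\Big(\frac{3\log(1/b_n)}{2b_n}\Big)^{1/4}\Big(\frac{\hat b_n}{b_n}-1\Big),\ \Big\langle\frac x{\hat b_n}\Big\rangle,\ T_n(x,\hat b_n)\right)\xrightarrow{\ \mathrm{Law}\ }\Big(\sqrt{\tfrac{3\sigma}{10}}\,Z',\,U,\,Z\Big),
$$
where $Z$ and $Z'$ are standard normal, $U$ is uniform on $[-\frac12,\frac12]$, and the three are independent. Moreover
$$
\sqrt{N\hat b_n}\,\big(f_{n,\hat b_n}(x)-f(x)\big)\xrightarrow{\ \mathrm{Law}\ }c_ff''(x)\Big(\frac16-\frac{U^2}2\Big)+\sqrt{\Big(\frac12+2U^2\Big)f(x)}\;Z.
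$$
\end{Th}
\textbf{Remark 3}. The relative error of $\hat b_n$ has order $N^{-1/20}(\log N)^{-1/4}$, against $N^{-1/10}$ for kernels \cite{HM}. It is far too large for Proposition \ref{safe} $i)$ to apply when $x\ne0$. Nevertheless $\Delta_n(x)\to0$ on the whole of $\Sp$.

\section{Proofs}
Below, $\kappa$ stands for constants which do not depend on $n$ and may change from line to line. We write $M=1/b_n$ and use $m=1/b$ as a parameter. Let $\nu(A)$ be the number of observations in $A$, and $\nu^*(A)$ the same count for i.i.d. variables $(X_i^*)_{i\in\Lambda_n}$ with density $f$, independent of the field. Put $\chi(t)=\sum_{j\ne0}\min\{t^2,\alpha_{1,\infty}(|j|)\}$. Under \textbf{(A4)},
\begin{equation}\label{chi}
\chi(t)\le\kappa t\qquad\textrm{and}\qquad\chi(t)=o\big(t/\sqrt{\log(1/t)}\big)\quad\textrm{as }t\to0.
\end{equation}
Indeed, split the sum at $|j|^d=\eta/(t\sqrt{\log(1/t)})$, with $\eta>0$ arbitrary. The first part is at most $\kappa\eta t/\sqrt{\log(1/t)}$ and the second is $o(t/\sqrt{\log(1/t)})$.

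\begin{lemma}\label{swap}
Let $A_1,\dots,A_D$ be disjoint intervals of length at most $\ell$ in a fixed compact set. For $F:\N^D\to\R$, let $\nabla_aF$ be the forward difference in the coordinate $a$ and $[F]=\max_{a'}\sum_a\|\nabla_a\nabla_{a'}F\|_\infty$. Then
$$
\big|\E F((\nu(A_a))_a)-\E F((\nu^*(A_a))_a)\big|\le\kappa N[F]\,\chi(\ell\sqrt D).
$$
\end{lemma}
\pf{Lemma \ref{swap}} Replace the $X_k$ by the $X_k^*$ one at a time. The step at the site $k$ contributes $\sum_a\Cov(Y_a,\nabla_aF(S))$, where $Y_a=\ind{X_k\in A_a}$ and $S$ is the count vector of the other $N-1$ variables present at that step. Delete from $S$ the unstarred $X_i$ one by one, in order of increasing distance to $k$. What is left at the end is independent of $X_k$. The deletion of $X_i$ decreases $\nabla_aF$ by
$$
U_a=\sum_{a'}\ind{X_i\in A_{a'}}\nabla_a\nabla_{a'}F(S_i),
$$
where $S_i$ involves only starred variables and sites at distance at least $|i-k|$ from $k$. By \textbf{(A1)} and \textbf{(A3)}, $|\sum_a\Cov(Y_a,U_a)|\le\kappa\ell^2D[F]$. The same sum is the average of $\Cov(\sum\epsilon_aY_a,\sum\epsilon_aU_a)$ over all signs $\epsilon_a=\pm1$. These two variables are bounded by $1$ and $[F]$. Conditionally on the starred variables, their covariance is therefore at most $4[F]\alpha_{1,\infty}(|i-k|)$ in absolute value. It remains to sum over $i$ and $k$.\fin

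For $x\in\Sp$, define the process $G_x$ by $G_x(0)=0$ and
$$
G_x(t)-G_x(s)=\frac{\nu(A)-\E\nu(A)}{\sqrt{Nb_nf(x)}},\qquad A=[x+sb_n,x+tb_n),\quad s<t.
$$
For a path $G$, $|u|\le\frac12$ and $\lambda>0$, let
$$
\Psi_{u,\lambda}(G)=\frac{(\frac12-u)\big(G(-\lambda u)-G(-\lambda u-\lambda)\big)+(\frac12+u)\big(G(\lambda-\lambda u)-G(-\lambda u)\big)}{\sqrt{\lambda v(u)}}.
$$
The values at $u=\pm\frac12$ agree, so we extend $\Psi$ periodically in $u$. We write $\Psi_u=\Psi_{u,1}$. Since the bin edge nearest to $x$ is $x-b\langle x/b\rangle$,
\begin{equation}\label{rep}
T_n(x,b)=\Psi_{x/b,\,b/b_n}(G_x).
\end{equation}
If $B$ is a two-sided Brownian motion, then $\Psi_{u,\lambda}(B)$ is standard normal and is continuous in $(u,\lambda)$.

\begin{lemma}\label{local}
Let $I\subset\Sp$ be compact and let $\omega_x$ be the modulus of continuity of $G_x$ on $[-A,A]$, for a fixed integer $A$. For $\delta\le1$ and large $n$,
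$$
\sup_{x\in I}\E\,\omega_x(\delta)\le\kappa\big(\delta+(Nb_n)^{-1}\big)^{1/6}.
$$
If $x_n^1,\dots,x_n^p\in I$ satisfy $|x_n^i-x_n^j|/b_n\to\infty$ for $i\neq j$, then $G_{x_n^1},\dots,G_{x_n^p}$ converge jointly in law, for uniform convergence on compact sets, to independent Brownian motions.
\end{lemma}
\pf{Lemma \ref{local}} Let $\varphi(0)=\varphi'(0)=0$ and $\varphi''(t)=|t|\wedge1$. The function $\varphi$ is even and convex, and $|t|^3\wedge t^2\le6\varphi(t)\le|t|^3$. Choose $l_*$ with $\frac12<2^{-l_*}Nb_n\le1$. For $0\le l\le l_*$, consider the increments of $G_x$ on the dyadic intervals of length $2^{-l}$ in $[-A,A]$. Let $\mu_l$ be their largest absolute value and $F$ the sum of their images by $\varphi$.

For the starred sample, the third moment of a binomial variable gives $\E F\le\kappa2^l2^{-3l/2}$. As a function of the counts, $F$ satisfies $[F]\le\kappa/(Nb_n)$. So Lemma \ref{swap} and (\ref{chi}) give $\E F\le\kappa2^{-l/2}$ for the field as well. By Jensen's inequality, $\E\mu_l\le\kappa2^{-l/6}$. Counts are monotone, so the oscillation of $G_x$ within an interval of level $l_*$ is at most $2\mu_{l_*}+\kappa(Nb_n)^{-1/2}$. Dyadic chaining yields
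$$
\omega_x(2^{-l})\le\kappa\sum_{l\le l'\le l_*}\mu_{l'}+\kappa(Nb_n)^{-1/2},
$$
which proves the first assertion and tightness. For a function of finitely many increments with bounded second derivatives, the error in Lemma \ref{swap} is at most $\kappa\chi(\kappa b_n)/b_n=o(1)$. The finite-dimensional limits thus follow from the central limit theorem for the starred sample and \textbf{(A1)}.\fin

\pf{Proposition \ref{safe}} In case $i)$, $x/\hat b_n-x/b_n\to0$ in probability. Along any subsequence on which $\langle x/b_n\rangle$ converges to some $u$, (\ref{rep}) and Lemma \ref{local} give the limit $\Psi_u(B)$. In case $ii)$, $\tilde b_n$ is consistent, so we may assume $x\neq0$. Given the field and $\hat b_n$, the law of $\langle x/\tilde b_n\rangle$ is within $1/(a_n|x|)$ of the uniform law in total variation. The limit is therefore $\Psi_{U'}(B)$ with $U'$ independent of $B$, which is standard normal.\fin

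\pf{Theorem \ref{size} $i)$} Let $k=\lceil32\varepsilon^{-2}L_n\rceil$. It suffices to show that, for large $n$, $\mathcal E_n$ does not contain $k$ points $x_1,\dots,x_k$ at mutual distances at least $6b_n$. Suppose that it does along a subsequence. Smoothing the indicator of a half-line over a length $\varepsilon$, we find functions $\psi_j:\R\to[0,1]$, with first two derivatives bounded in terms of $\varepsilon$, such that
$$
\E\psi_j(T_n(x_j,\hat b_n))-\E\psi_j(Z)\ge\varepsilon/2,\qquad Z\sim\mathcal N(0,1).
$$
Let $q$ be a multiple of $6$. To each $b$ with $|b_n/b-1|\le r_n$ we attach the {\em pattern} $\pi=(\lambda,u_1,\dots,u_k)$ obtained by rounding $b/b_n$ and the $\langle x_j/b\rangle$ down to multiples of $1/q$. The number $1/b$ ranges over an interval of length $2e^{L_n}$. On this interval each $u_j$ changes at most $2q|x_j|e^{L_n}+1$ times and $\lambda$ changes at most $2q$ times. Hence the set $\Pi$ of patterns satisfies $|\Pi|\le\kappa qke^{L_n}$, and $\log|\Pi|\le2L_n$ for large $n$. Put
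$$
S_\pi=\sum_{j=1}^k\big(\psi_j(\Psi_{u_j,\lambda}(G_{x_j}))-\E\psi_j(Z)\big).
$$
Uniformly in $b$, the rounding changes (\ref{rep}) at $x_j$ by at most $\kappa(\omega_{x_j}(4/q)+\omega_{x_j}(1)/q)$, with $A=3$. By Lemma \ref{local} we can fix $q$ so that, for large $n$,
\begin{equation}\label{big}
k^{-1}\,\E\max_{\pi\in\Pi}S_\pi\ge\varepsilon/4.
\end{equation}

Now consider
$$
F=\frac1{\varepsilon k}\log\sum_{\pi\in\Pi}e^{\varepsilon S_\pi}\ \ge\ k^{-1}\max_\pi S_\pi.
$$
This is a uniformly bounded function of the counts in the $D=6q^2k$ intervals of length $b_n/q^2$ which partition the sets $[x_j-3b_n,x_j+3b_n)$. Its second partial derivative in the counts $a,a'$ is $k^{-1}$ times the mean of $\partial_a\partial_{a'}S_\pi$ plus $\varepsilon k^{-1}$ times the covariance of $\partial_aS_\pi$ and $\partial_{a'}S_\pi$. Both are taken under weights proportional to $e^{\varepsilon S_\pi}$. Each count enters only one term of $S_\pi$, so this derivative is bounded by $\kappa/(kNb_n)$, and $[F]\le\kappa/(Nb_n)$. By Lemma \ref{swap} and (\ref{chi}), passing to the starred sample changes $\E F$ by at most
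$$
\kappa\,b_n^{-1}\chi(\kappa b_n\sqrt k)=o\big(\sqrt{k/\log(1/b_n)}\big)=o(1).
$$
The binomial law $(N,p)$ is within $p$ of the Poisson law of mean $Np$ in total variation \cite{BH}. Apply this to the total count in the $D$ intervals, for which $p=O(kb_n)=o(1)$. We may then replace the counts by independent Poisson variables with the same means.

After this replacement the $k$ terms of $S_\pi$ are independent and each lies in an interval of length $1$. Their means tend to $0$ uniformly in $j$ and $\pi$, by the normal approximation to the Poisson law and the uniform continuity of $f$ near $I$. Hoeffding's lemma gives $\E e^{\varepsilon S_\pi}\le\exp(k\varepsilon^2/8+o(k))$. By Jensen's inequality,
$$
\E F\le\frac{2L_n}{\varepsilon k}+\frac\varepsilon8+o(1)\le\frac{3\varepsilon}{16}+o(1),
$$
which contradicts (\ref{big}).\fin

For the lower bounds we let each digit of $1/\hat b_n$ place the edges near one group of points. For $0\le\theta\le1$, put $V^\theta=(\Psi_0-\Psi_{1/2})(B(\cdot-\theta))$. This variable has variance $2-\sqrt2$. The function $\Cov(\Psi_u(B),V^\theta)$ is continuous in $(u,\theta)$. It equals $1-2^{-1/2}>\frac14$ at $(0,0)$ and the opposite value at $(\frac12,0)$. We fix an even integer $J$, an absolute constant, such that
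\begin{equation}\label{J}
\Cov(\Psi_u(B),V^\theta)\ge\tfrac14\quad\textrm{and}\quad\Cov(\Psi_{u+1/2}(B),V^\theta)\le-\tfrac14
\end{equation}
for $0\le u\le2/J$ and $0\le\theta\le1/J$. Let $k=\lfloor L_n/(4\log J)\rfloor$ and $t_j=e^{-L_n/4}J^{-j}$. For a fixed integer $g\ge1$, let
$$
C_n=\{t_j+(4l+\theta)b_n\,;\,1\le j\le k,\ 0\le l<g,\ 0\le\theta\le1/J\}.
$$
The $t_j$ are at mutual distances at least $t_k\ge e^{-L_n/2}\ge\sqrt{b_n}$. Hence $\Leb(C_n)=kgb_n/J$ for large $n$, and $\sup C_n\to0$.

\begin{lemma}\label{cheat}
Let $I\subset\Sp\setminus\{0\}$ be compact. For $n\ge n_0(I,g)$ and every $y\in I$, there is a function $\hat b_n$ of the observations such that $|b_n/\hat b_n-1|\le3\sqrt{r_nb_n}\le r_n$ and $\Delta_n(x)>1/(13\sqrt g)$ for all $x\in y+C_n$.
\end{lemma}
\pf{Lemma \ref{cheat}} Define
$$
V_j=\sum_{l=0}^{g-1}(\Psi_0-\Psi_{1/2})(G_{y+t_j+4lb_n}),\qquad\beta_j=\ind{V_j<0}.
$$
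Let $m_0$ be the least multiple of $1/t_k$ above $M$, and $m_1=m_0+\sum_{j\le k}\beta_j/(2t_j)$. Let $1/\hat b_n$ be the least multiple of $1/|y|$ above $m_1$. Then $0\le1/\hat b_n-M\le2/t_k+1/|y|\le3e^{L_n/2}$ for large $n$, which is the first assertion. Since $J$ is even,
$$
m_1t_j\equiv\beta_j/2+\zeta_j\pmod1,\qquad\textrm{where}\quad\zeta_j=\tfrac12\sum_{i<j}\beta_iJ^{i-j}\in[0,1/J].
$$
So, uniformly for $x=y+t_j+(4l+\theta)b_n$ in $y+C_n$,
\begin{equation}\label{phase}
x/\hat b_n\equiv\beta_j/2+\zeta_j+\theta+o(1)\pmod1.
\end{equation}

Let $y,j,l,\theta$ depend on $n$ in any way. Pass to a subsequence on which $l$ is constant, $\theta$ converges (we keep its name) and $(G_x,\zeta_j)$ converges in law to some $(B,\zeta)$. For each $p$, $\zeta_j$ is within $J^{-p}$ of a function of the signs of the $V_i$ with $j-p\le i<j$. By Lemma \ref{local} these signs are asymptotically independent of $G_x$. Hence $\zeta$ is independent of $B$.

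Jointly, $V_j$ converges to a sum $V$ of $g$ independent Gaussian functionals of $B$, each of variance $2-\sqrt2<1$. One of them is $V^\theta$, and the others are independent of the increments of $B$ on $[-\frac32,\frac32]$. By (\ref{rep}) and (\ref{phase}), $T_n(x,\hat b_n)$ converges in law to
$$
T=\Psi_{\zeta+\theta}(B)\ind{V\ge0}+\Psi_{\zeta+\theta+1/2}(B)\ind{V<0}.
$$
Given $\zeta$, the correlations $\varrho_0$ and $\varrho_1$ of these two values of $\Psi$ with $V$ satisfy $\varrho_0\ge1/(4\sqrt g)$ and $\varrho_1\le-1/(4\sqrt g)$, by (\ref{J}). The formula for Gaussian quadrant probabilities gives
$$
\P(T>0\mid\zeta)=\frac12+\frac{\arcsin\varrho_0-\arcsin\varrho_1}{2\pi}\ge\frac12+\frac1{4\pi\sqrt g}.
$$
As $4\pi<13$ and the sequence of parameters was arbitrary, the lemma follows.\fin

\pf{Theorem \ref{size} $ii)$} Apply Lemma \ref{cheat} with a fixed $y\ne0$ interior to $I$ and $g=\lfloor(13\varepsilon)^{-2}\rfloor\ge\frac12(13\varepsilon)^{-2}$. For large $n$, $\mathcal E_n$ contains $y+C_n$, whose measure is $kgb_n/J$.\fin

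\pf{Theorem \ref{series}} Part $i)$ follows from Theorem \ref{size} $i)$ and the Borel--Cantelli lemma, applied to countably many $I$ and $\varepsilon$.

For $ii)$, choose compact intervals $I_p\subset\Sp\setminus\{0\}$ whose middle halves cover $\Sp\setminus\{0\}$. Split $\N$ into sets $\mathcal N_p$ on each of which the series diverges. For $n\in\mathcal N_p$ with $n\ge n_0(I_p,1)$, use Lemma \ref{cheat} with $g=1$ and a point $y_n\in I_p$. For the other $n$, take $\hat b_n=b_n$. Draw the $y_n$ independently and uniformly. A point $x$ of the middle half of $I_p$ then lies in $y_n+C_n$ with probability $\Leb(C_n)/\Leb(I_p)\asymp b_nL_n$ for large $n\in\mathcal N_p$. By the second Borel--Cantelli lemma and Fubini's theorem, some deterministic choice of $(y_n)$ puts almost every $x\in\Sp$ in infinitely many sets $y_n+C_n$.

If $\sum b_n=\infty$, choose the $\mathcal N_p$ for this series. Then choose the $y_n$ so that the intervals $y_n+[t_1,t_1+b_n/J]$, laid end to end, sweep the middle half of $I_p$ infinitely many times.\fin

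From now on the assumptions of Theorem \ref{cv} are in force, so that $M\asymp N^{1/5}$. We write $Y\prec a$, or $Y=O_\prec(a)$, if $\|Y\|_p\le\kappa(p,\eta)N^\eta a$ for all $p\ge1$ and $\eta>0$, uniformly in the parameters of $Y$. This relation passes to products, to averages and to maxima over $N^\kappa$ parameter values. A quantity is {\em negligible} if it is $O(N^{-p})$ for all $p$. By \textbf{(C2)} there are integers $R=N^{o(1)}$ such that $\alpha_{2,\infty}(R)$ is negligible.

A kernel $Q$ is {\em admissible at scale} $m\in[1,N]$ if
$$
|Q(y,z)|\le\kappa\big(1+m\ind{|y-z|\le\kappa/m}\big)
$$
and $Q$ is an integral, of total mass at most $N^\kappa$, of products $a(y)a'(z)$ with $|a|,|a'|\le1$. Centring a variable with respect to $f$ preserves admissibility. For a kernel $Q$, put $Q^{[m]}(y,z)=mQ(my,mz)$. We use the same symbol for the associated integral operator. Let $K^*(s,t)=K(t,s)$ and
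$$
\Gamma(s,t)=\int K(y,s)K(y,t)\,dy,\qquad H=\Gamma-K-K^*,\qquad\Upsilon(s,t)=\ind{|\lfloor s\rfloor-\lfloor t\rfloor|\le3}.
$$
Thus $\Gamma$ equals $\frac23$, $\frac16$ or $0$ according as $|\lfloor s\rfloor-\lfloor t\rfloor|$ is $0$, $1$ or larger. With independent random signs, $K(s,t)=\E\big(\epsilon_{\lfloor t\rfloor}\sum_k\epsilon_kK(s,k)\big)$, and likewise for $\Gamma$ and $\Upsilon$. Hence $\Gamma^{[m]}$, $H^{[m]}$ and $\Upsilon^{[m]}$ are admissible at scale $m$.

\begin{lemma}\label{mom}
Let $Q$ be admissible at scale $m$.
\begin{itemize}
\item[$a)$] For bounded $h$, $|k|\le2R$ and $\Lambda\subset\Lambda_n$, the centred version of $\sum_{i\in\Lambda}h(X_i,X_{i+k})$ is $\prec\sqrt N\|h(X_0,X_k)\|_2+\|h\|_\infty$. Moreover $\sum_{0<|i-j|\le2R}|Q(X_i,X_j)|\prec N$.
\item[$b)$] If $Q$ is centred in its second variable, then $\sum_jQ(y,X_j)\prec\sqrt{Nm}$, both for deterministic $y$ and for $y=X_i$.
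\item[$c)$] If $Q$ is centred in both variables, then $\sum_{i\ne j}Q(X_i,X_j)\prec N\sqrt m$.
\end{itemize}
\end{lemma}
\pf{Lemma \ref{mom}} Split $\Lambda$ into classes modulo $4R$ and expand an even moment of the sum over one class. By mixing, it equals the moment for independent pairs up to a negligible multiple of a power of $\|h\|_\infty$. Rosenthal's inequality gives the first part of $a)$. The second part follows, since \textbf{(C1)} gives $\E|Q(X_0,X_k)|\le\kappa$ and $\E Q(X_0,X_k)^2\le\kappa m$ for $k\neq0$.

By the product representation of $Q$, the same expansion applies to any sum of terms $Q(X_i,X_j)$ whose sites are $R$-separated. In $b)$, the sites within $R$ of $i$ contribute at most $\kappa R^dm$. For the others, use the classes and Rosenthal's inequality conditionally on $X_i^*$.

In $c)$, let $U(\Lambda)$ be the sum restricted to $i,j\in\Lambda$. For independent variables it is a sum of at most $N$ martingale differences, whose $L^p$ norms are at most $\kappa\sqrt{Nm}$ by the same conditional argument. Burkholder's inequality then gives $U(\Lambda)\prec N\sqrt m$ for every $R$-separated $\Lambda$. Now mark the sites of $\Z^d$ independently with probability $(2R+1)^{-d}$. Let $\Lambda$ consist of the marked sites of $\Lambda_n$ with no other mark within distance $R$. Each site belongs to $\Lambda$ with the same probability $p_0\ge e^{-1}(2R+1)^{-d}$, and two sites more than $2R$ apart do so independently. The average of $p_0^{-2}U(\Lambda)$ over the marks therefore differs from $U(\Lambda_n)$ by at most $p_0^{-2}\sum_{0<|i-j|\le2R}|Q(X_i,X_j)|\prec N$.\fin

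Let $P(s)=\langle s\rangle^2-\frac1{12}$, so that $\int_0^1P=0$ and $\int_0^1P^2=\frac1{180}$. Let $h_m$ be the centred version of $y\mapsto c_ff''(y)P(my)$, and let $Q_m$ be $H^{[m]}$ centred in both variables. Put
\begin{equation}\label{W}
W_m=\frac1{\sqrt N}\sum_ih_m(X_i)+\frac1{N\sqrt M}\sum_{i\ne j}Q_m(X_i,X_j).
\end{equation}
The {\em grid} is $N^{-10}\Z\cap[1,N]$, and $\M$ is the set of grid points with $|m-M|\le M^{4/5}$. Let $\tilde m$ be the largest grid point not exceeding $1/\hat b_n$.

\begin{lemma}\label{expand}
With probability tending to one, $\tilde m$ belongs to $\M$ and minimizes $W_m+\frac53M^{-3/2}(m-M)^2$ on $\M$ up to an error $M^{-1/11}$.
\end{lemma}
\pf{Lemma \ref{expand}} We start from the identity
\begin{equation}\label{ustat}
\CV(1/m)=\frac{2m}{3N}+\frac1{N(N-1)}\sum_{i\ne j}\big(H^{[m]}-N^{-1}\Gamma^{[m]}\big)(X_i,X_j).
\end{equation}
With probability $1-O(1/N)$, all $|X_i|$ are at most $N^2$. Call $i$ critical for a grid point $m$ if $mX_i$ is within $N^{-8}$ of an integer. By \textbf{(C1)}, two given sites are both critical with probability at most $\kappa N^{-16}$. So, with probability $1-O(N^{-3})$, no grid point has two critical sites. Let $m$ increase by at most $N^{-10}$. Since $H$ and $\Gamma$ are Lipschitz on each unit square, the terms of the sum without a critical site change by $O(N^{-7})$. Those with the critical site $i$ change in total by at most $\kappa\sum_j\Upsilon^{[m]}(X_i,X_j)\prec N$, by Lemma \ref{mom} $b)$. Hence, for any $\eta>0$ and with probability tending to one, $\tilde m$ minimizes (\ref{ustat}) on the grid up to $N^{-1+\eta}$.

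Let $\delta_m=K^{[m]}f-f$ be the bias. The integrals of $K(s,t)(t-s)^l$ in $t$ equal $1$, $0$ and $\frac14-P(s)$ for $l=0,1,2$. The integrals of $K(s,t)$ and $K(s,t)P(s)$ in $s$ equal $1$ and $0$. By Taylor's formula, for $m\ge1$,
\begin{align}
\delta_m(y)&=m^{-2}f''(y)\big(\tfrac18-\tfrac12P(my)\big)+O(m^{-3}w(y)),\label{bias}\\
\ell_m(y):=2(K^{*[m]}\delta_m-\delta_m)(y)&=m^{-2}f''(y)P(my)+O(m^{-3}).\nonumber
\end{align}
Let $\mathcal R(m)=\frac{2m}{3N}+\int\delta_m^2$. Averaging the periodic factor in (\ref{bias}), we get
$$
\mathcal R(m)=\mathcal R_0(m)+O(m^{-5}),\qquad\mathcal R_0(m)=\frac{2m}{3N}+\frac{49\int f''^2}{2880\,m^4}.
$$
The convex function $\mathcal R_0$ is minimal at $M$, with $\mathcal R_0''(M)=10/(3NM)$. Also $\int\delta_m^2$ is continuous in $m$ and never vanishes, since $f$ is not piecewise linear. Hence $\mathcal R(m)\asymp m/N+m^{-4}$ on $[1,N]$. Using this for small $m/M$ and the expansion otherwise, we obtain
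\begin{equation}\label{gap}
\mathcal R(m)\ge(1+M^{-2/5}/\kappa)\,\mathcal R_0(M)\qquad\textrm{if }|m-M|>M^{4/5}.
\end{equation}

As operators, $H^{[m]}=(K^{*[m]}-\mathrm{Id})(K^{[m]}-\mathrm{Id})-\mathrm{Id}$. Hoeffding's decomposition of (\ref{ustat}) shows that, up to the term $\int f^2-\frac2N\sum f(X_i)$ which is free of $m$, $\CV(1/m)$ equals
$$
\mathcal R(m)+\frac1N\sum_i\big(\ell_m(X_i)-\E\ell_m(X_0)\big)+\frac{\sum_{i\ne j}Q_m(X_i,X_j)}{N(N-1)}+O_\prec(N^{-1}).
$$
By Lemma \ref{mom}, the random part is $\prec m^{-2}N^{-1/2}+\sqrt m/N\le\kappa M^{-1/2}\mathcal R(m)$. With (\ref{gap}) this gives $\P(\tilde m\in\M)\to1$. On $\M$, subtract $\mathcal R_0(M)$ from the last display and multiply by $N/\sqrt M$. Since $NM^{-5}=c_f^2$, the result is $W_m+\frac53M^{-3/2}(m-M)^2+O_\prec(M^{-1/10})$.\fin

\begin{lemma}\label{cov}
There are $c_1\ge0$, $c_2>0$ and a correlation function $\varrho$ with $\varrho(t)=1-c_2|t|+o(t)$ at $0$ and $\varrho(t)=O(1/|t|)$ at infinity such that, uniformly for $m,m'\in\M$,
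$$
\int h_mh_{m'}f+\frac2M\iint Q_mQ_{m'}\,f\otimes f=c_1+\sigma^2\varrho(m-m')+O(M^{-1/5}).
$$
\end{lemma}
\pf{Lemma \ref{cov}} Put $H_s(t)=H(s,s+t)$ and let $(\cdot,\cdot)$ be the inner product of $L^2(\R)$. Removing the centrings costs $O(1/M)$. The $H_s$ are supported in $[-2,2]$ and have uniformly bounded variation, and $m/M=1+O(M^{-1/5})$. After the substitution $z=y+t/M$, the left-hand side therefore becomes
$$
c_f^2\int(ff''^2)(y)P(my)P(m'y)\,dy+2\int f^2(y)\,(H_{my},H_{m'y})\,dy+O(M^{-1/5}).
$$
Both integrals have the form $\int g(y)\Theta(my,m'y)\,dy$. Here $|g|+|g'|\le\kappa w$, and $\Theta$ is bounded, periodic in each variable, and uniformly Lipschitz in the second one on $[0,1)$. For $s\in[0,1]$, shift $y$ by $s/m$, then replace $g(y+s/m)$ by $g(y)$ and $sm'/m$ by $s$. This costs $O(M^{-1/5})$, because an integer is crossed only for a set of $y$ of $w$-measure $O(M^{-1/5})$. Averaging over $s$ gives $\int g(y)\int_0^1\Theta(s,s+(m'-m)y)\,ds\,dy$.

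With $\bar H=\int_0^1H_s\,ds$, we obtain the formula of the lemma with $c_1=2(\bar H,\bar H)\int f^2$ and
$$
\sigma^2\varrho(t)=2\int f^2(y)\phi_1(ty)\,dy+c_f^2\int(ff''^2)(y)\phi_2(ty)\,dy,
$$
where $\phi_1(t)=\int_0^1(H_s-\bar H,H_{s+t}-\bar H)\,ds$ and $\phi_2(t)=\int_0^1P(s)P(s+t)\,ds$. These two functions are positive definite, periodic and of mean zero. Hence $\varrho$ is positive definite, and an integration by parts gives $\varrho(t)=O(1/|t|)$. Next, $\phi_2(0)-\phi_2(t)=O(t^2)$ and, since $H$ is Lipschitz on unit squares,
$$
\phi_1(0)-\phi_1(t)=\frac12\int_0^1\!\!\int\big(H(s+t,z+t)-H(s,z)\big)^2dz\,ds=c|t|+O(t^2).
$$
Here $c>0$, because $H$ jumps from $\frac16$ to $0$ across $[0,\frac12]\times\{2\}$. Dominated convergence gives the expansion of $\varrho$ at $0$.

It remains to check that $\varrho(0)=1$. Over $[0,1]\times\R$, the functions $\Gamma^2$, $\Gamma K$, $K^2$ and $KK^*$ have integrals $\frac12$, $\frac{13}{24}$, $\frac23$ and $\frac{19}{32}$. Thus $\int_0^1(H_s,H_s)\,ds=\frac{41}{48}$. Let $\mathsf s_p$ be the $p$-fold convolution of the indicator of $[-\frac12,\frac12]$. Then
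$$
\bar H=\tfrac23\mathsf s_2+\tfrac16\mathsf s_2(\cdot-1)+\tfrac16\mathsf s_2(\cdot+1)-2\mathsf s_3,\qquad(\bar H,\bar H)=\tfrac{11}{27}-4\cdot\tfrac{67}{144}+4\cdot\tfrac{11}{20}=\tfrac{403}{540}.
$$
So $\phi_1(0)=\frac{233}{2160}$ and $\phi_2(0)=\frac1{180}$, in agreement with the definition of $\sigma$.\fin

Let $\xi$ be a continuous centred stationary Gaussian process with covariance $\varrho$. Fix $x\in\Sp\setminus\{0\}$ and finitely many disjoint bounded intervals. Let $W=(W_a)$ be the vector formed by the $W_m$, $m\in\M$, and by the increments of $G_x$ on these intervals. Let $\widetilde W$ be formed by the variables $\sqrt{c_1}Z_0+\sigma\xi(m-M)$ and the same increments of $B$, where $Z_0\sim\mathcal N(0,1)$, $\xi$ and $B$ are independent. A sequence of bounded $C^3$ functions $F$ is {\em tame} if the sum of the absolute values of all partial derivatives of orders $1$, $2$ and $3$ is everywhere at most $N^{o(1)}$.

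\begin{lemma}\label{gauss}
If $F$ is tame, then $\E F(W)-\E F(\widetilde W)\to0$. The same holds for any two centred Gaussian vectors whose covariances differ uniformly by $O(N^{-\eta})$, $\eta>0$.
\end{lemma}
\pf{Lemma \ref{gauss}} Every $W_a$ has the form (\ref{W}), with a centred function $h_a$ and a kernel $Q_a$ which vanishes for the increments of $G_x$. We have $|h_a|\le\kappa N^{1/10}$, $\int h_a^2f\le\kappa$ and
\begin{equation}\label{hh}
|\E\,h_a(X_0)h_{a'}(X_k)|\le\kappa M^{-1/2}\qquad(k\ne0).
\end{equation}
For $a\in\M$, (\ref{hh}) follows from \textbf{(C1)} by integrating the periodic factor by parts. For the other $a$, it follows from $\int|h_a|w\le\kappa M^{-1/2}$. Let $\Sigma_{aa'}=\int h_ah_{a'}f+\frac2M\iint Q_aQ_{a'}f\otimes f$. By this last bound and Lemma \ref{cov}, $\Sigma$ differs from the covariance $\widetilde\Sigma$ of $\widetilde W$ by $O(M^{-1/5})$.

Put $g_a=\partial_aF(\sqrt t\,\cdot+z)$. We claim that, uniformly in $t\in[0,1]$ and in the vector $z$,
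\begin{equation}\label{stein}
\sum_a\E\,W_ag_a(W)=\sum_{a,a'}\Sigma_{aa'}\E\,\partial_{a'}g_a(W)+O(N^{-1/11}).
\end{equation}
Given (\ref{stein}), Gaussian integration by parts shows that the derivative of $\E F(\sqrt tW+\sqrt{1-t}\widetilde W)$ in $t$ is $\frac12\sum(\Sigma-\widetilde\Sigma)_{aa'}\E\,\partial_a\partial_{a'}F+O(N^{-1/11}t^{-1/2})$. Integration in $t$ proves the first assertion. For a Gaussian vector, (\ref{stein}) holds without error, which gives the second.

To prove (\ref{stein}), let $\gamma_a(y)=(NM)^{-1/2}\sum_jQ_a(y,X_j)$. By Lemma \ref{mom}, $\gamma_a(y)\prec1$ and $\gamma_a(X_k)\prec1$. For $r\in\{R,2R\}$, a superscript $i,r$ means that all terms involving a site within distance $r$ of $i$ are deleted. Then $\|\gamma_a-\gamma_a^{i,r}\|_\infty\prec N^{-2/5}$ and
\begin{equation}\label{del}
W_a-W_a^{i,r}=\frac1{\sqrt N}\sum_{k\in\Lambda_n,\,|k-i|\le r}(h_a+2\gamma_a)(X_k)+O_\prec(N^{-9/10})\prec N^{-2/5}.
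\end{equation}
By Lemma \ref{mom} $a)$, $W_a=\sum_iY_{a,i}+O_\prec(M^{-1/2})$, where $Y_{a,i}=N^{-1/2}(h_a+\gamma_a^{i,R})(X_i)\prec N^{-2/5}$. Mixing and the product representation of $Q_a$ show that $\E\,Y_{a,i}g_a(W^{i,R})$ is negligible, because $h_a$ and $Q_a$ are centred. By Taylor's formula and (\ref{del}), $\sum_a\E\,Y_{a,i}g_a(W)$ equals, up to $O_\prec(N^{-6/5})$,
$$
\frac1N\sum_{k\in\Lambda_n,\,|k-i|\le R}\ \sum_{a,a'}\E\Big[(h_a+\gamma_a^{i,2R})(X_i)\,(h_{a'}+2\gamma_{a'}^{i,2R})(X_k)\,\partial_{a'}g_a(W^{i,2R})\Big].
$$
The sites $i$ and $k$ are more than $R$ away from all other sites present. So $(X_i,X_k)$ may be replaced by an independent copy at negligible cost. Restoring the deleted terms costs $O_\prec(N^{-6/5})$ again. The expectation becomes $\E[\Xi_{aa'}^{k-i}\,\partial_{a'}g_a(W)]$, where
$$
\Xi_{aa'}^k=\iint(h_a+\gamma_a)(y)\,(h_{a'}+2\gamma_{a'})(y')\,\P(X_0\in dy,X_k\in dy').
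$$
It is thus enough to show that $\Xi_{aa'}^k=\Sigma_{aa'}\ind{k=0}+O_\prec(M^{-1/2})$. We expand the product.

The term $h_ah_{a'}$ gives the first part of $\Sigma$ when $k=0$, and is bounded by (\ref{hh}) otherwise.

The term $h_a\gamma_{a'}$ gives $(NM)^{-1/2}\sum_j\psi(X_j)$, where $\psi(s)=\E\,h_a(X_0)Q_{a'}(X_k,s)$ is centred and bounded by $\kappa N^{1/10}$. By the Cauchy--Schwarz inequality, $\psi(s)^2\le\kappa\,\E\,h_a^2(X_0)|Q_{a'}(X_k,s)|$, so $\int\psi^2f\le\kappa$. This term is $\prec M^{-1/2}$ by Lemma \ref{mom} $a)$, and so is the term $\gamma_ah_{a'}$.

The last term is $2(NM)^{-1}\sum_{j,j'}Q(X_j,X_{j'})$, where $Q(s,s')=\E\,Q_a(X_0,s)Q_{a'}(X_k,s')$. This kernel is admissible at scale $M$ and centred in both variables, so the part $j\ne j'$ is $\prec M^{-1/2}$. If $k\ne0$, then $Q$ is bounded, by \textbf{(C1)}, and the diagonal part is $O(1/M)$. If $k=0$, the diagonal part is the second part of $\Sigma$ up to $O_\prec(N^{-1/2})$.\fin

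Put $u=(\frac32\log M)^{1/2}$ and $\tau^2=3\sigma M^{3/2}/(10u)$. Define $\vartheta\to\infty$ by $c_2\tau\vartheta e^{-\vartheta^2/2}=1$, so that $\vartheta\sim u\sim\sqrt{2\log\tau}$. Fix $z\in\R$ and an even integer $q$. Divide $\M$ into $2q$ classes $\M_l$, according to the value of $\lfloor q\langle mx\rangle\rfloor$ and to whether $m\le M+z\tau$. Let $\pi_l=\Phi(z)/q$ for the classes where this inequality holds, and $\pi_l=(1-\Phi(z))/q$ for the others. Set
$$
S_l=\max_{m\in\M_l}\Big(u\,\xi(m-M)-\frac{(m-M)^2}{2\tau^2}\Big).
$$
Replacing a maximum by $\beta^{-1}\log\sum\exp(\beta\,\cdot)$ with $\beta=\log^2N$ changes it by $O(1/\log N)$. After this change, any $C^3_b$ function of such maxima and of finitely many further coordinates is tame, since its derivative sums are bounded by powers of $\beta u$. Hence Lemma \ref{gauss} applies to $C^3_b$ functions of the maxima themselves.

\begin{lemma}\label{gumbel}
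The variables $S_l-u\vartheta$ converge jointly in law to independent variables with distribution functions $y\mapsto\exp(-\pi_le^{-y})$.
\end{lemma}
\pf{Lemma \ref{gumbel}} Since $\varrho$ vanishes at infinity, $|\varrho(t)|<1$ for $t\neq0$. For a process with this property and $\varrho(t)=1-c_2|t|+o(t)$, Pickands' theorem (\cite{LLR}, Theorem 12.2.9) states that, for fixed $h>0$,
\begin{equation}\label{pick}
\P\Big(\sup_{[0,h]}\xi>s\Big)\sim\frac{c_2h}{\sqrt{2\pi}}\,s\,e^{-s^2/2}\qquad(s\to\infty).
\end{equation}
The range $[-M^{4/5},M^{4/5}]$ of $m-M$ splits into cells of length $h=1/(q|x|)$ on which the class is constant, and at most four shorter pieces. Fix reals $y_l$. Call a cell of class $l$ and centre $t$ {\em high} if $\xi$ exceeds $\vartheta+(y_l+t^2/(2\tau^2))/u$ on it. By (\ref{pick}), this has probability at most $\kappa\tau^{-1}e^{-t^2/(4\tau^2)}$. For each fixed $A$, uniformly in $|t|\le A\tau$, the probability is equivalent to
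$$
\frac h{\tau\sqrt{2\pi}}\,e^{-y_l-t^2/(2\tau^2)}.
$$
The sum of these probabilities thus tends to $\sum_l\pi_le^{-y_l}$, and the shorter pieces can be ignored. Freezing the parabola on each cell changes $S_l$ by $o(1)$. Passing from the grid to the continuum changes it by $o_\P(1)$, by Kolmogorov's continuity estimate. So we must show that the probability of having no high cell tends to $\exp(-\sum_l\pi_le^{-y_l})$. We may keep only the cells with $|t|\le A\tau$ and let $A\to\infty$ at the end.

All the levels are at least $\vartheta-\kappa/u$. Two adjacent cells are both high with probability $o(1/\tau)$, by (\ref{pick}) for $h$ and $2h$ at that common level. For two other cells, let $\varrho_*=\sup_{|t|\ge h}|\varrho(t)|<1$. The Borell--TIS inequality, applied to $\xi(t)+\xi(t')$, bounds the probability by
$$
\exp\Big(-\frac{(2\vartheta-\kappa)^2}{4+4\varrho_*}\Big)\le\tau^{-1-2\eta}\qquad\textrm{for some }\eta\in(0,\tfrac12).
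$$
Form blocks of $\lceil\tau^\eta\rceil$ consecutive cells, separated by gaps of $\lceil\tau^{\eta/2}\rceil$ cells. The gaps contain a high cell with probability $o(1)$. The probabilities for the pairs of cells lying in a common block add up to $o(1)$. By Bonferroni's inequalities, the required limit holds if the blocks are made independent. This modification changes the covariances by $O(\tau^{-\eta/2})$. By the second part of Lemma \ref{gauss}, applied on the grid, it does not affect the limit law of the maxima.\fin

\pf{Theorem \ref{cv}} Define $S_l'$ like $S_l$, with $-W_m/\sigma$ in place of $\xi(m-M)$. By Lemma \ref{expand} and the definition of $\tau$, with probability tending to one $\tilde m$ maximizes $-uW_m/\sigma-(m-M)^2/(2\tau^2)$ on $\M$ up to $o(1)$.

Apply Lemma \ref{gauss} to the differences $S'_l-S_1'$ and the increments of $G_x$. The variable $Z_0$ cancels in the differences, and $-\xi$ has the law of $\xi$. By Lemma \ref{gumbel}, the differences converge to those of independent Gumbel variables, independently of the Brownian increments. These Gumbel variables have no ties, and the $l$-th is the largest with probability $\pi_l$. Hence the class of $\tilde m$ has limit law $(\pi_l)$ and is asymptotically independent of the increments.

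Now $z$, $q$ and the increments are arbitrary, $G_x$ is tight by Lemma \ref{local}, and $|1/\hat b_n-\tilde m|\le N^{-10}$. Therefore
$$
\Big(\frac{M-1/\hat b_n}\tau,\ \Big\langle\frac x{\hat b_n}\Big\rangle,\ G_x\Big)\xrightarrow{\ \mathrm{Law}\ }(Z',U,B),
$$
with independent components. Since $\tau/M=\sqrt{3\sigma/10}\,(u^2M)^{-1/4}$, this gives the first two coordinates of the theorem. By (\ref{rep}), $T_n(x,\hat b_n)$ converges jointly to $Z=\Psi_U(B)$, which is standard normal given $(Z',U)$. Finally, (\ref{bias}) gives
$$
\sqrt{N\hat b_n}\;\delta_{1/\hat b_n}(x)=c_ff''(x)\Big(\frac16-\frac12\Big\langle\frac x{\hat b_n}\Big\rangle^2\Big)+o_\P(1),
$$
and the last assertion follows.\fin

\end{document}
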